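# A Tree Is Easier to Hit than Its Leaves: Shazoo with Few Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random spanning trees are used in node classification as a fast substitute for label propagation, and the available guarantees pay for every tree edge that joins two classes. We ask how many randomly placed labels a predictor on such a tree really needs. The answer can be far fewer than label propagation needs on the whole graph. Let $S=(I+tL)^{-1}$, where $L$ is the graph Laplacian, and let $\varepsilon(t)$ be the probability that a random walk of mean duration $t$ changes class. On every weighted graph, Shazoo with $m$ labels, run with unit weights on one random spanning tree, has error $O(\varepsilon(t)+\operatorname{tr}S^2/m)$. The corresponding bound for label propagation has $\operatorname{tr}S$ in place of $\operatorname{tr}S^2$. On vertex-transitive graphs we prove lower bounds in terms of the same two traces. On a torus of side $N$ and dimension $d\ge5$, the tree needs $\Theta(N^{d-4})$ labels and label propagation needs $\Theta(N^{d-2})$. On some unweighted graphs with $n$ nodes, the two numbers are $O(1)$ and $\Theta(\sqrt n)$.

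## 1 Introduction

In transductive node classification, a learner sees a weighted graph and the labels of a few nodes, and must infer the other labels. The standard method, label propagation [20], extends the known labels harmonically. A cheaper method draws a random spanning tree, discards all other edges, and predicts on the tree. This is the approach of TreeOpt [4], WTA [5] and Shazoo [17].

The analyses of these algorithms, and of later ones such as [7], bound the number of mistakes through the cutsize of the tree. When converted to the train/test setting, such bounds say nothing until the number of labels exceeds the number of tree edges joining different classes. They give no reason to expect that discarding edges could improve accuracy. Yet Vitale, Cesa-Bianchi, Gentile and Zappella [17] observed that a committee of Shazoo predictors often beat label propagation at their smallest training size. This suggests a question that does not seem to have been studied: *how many labels does Shazoo need on a random spanning tree, and can this be fewer than label propagation needs?*

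The behavior of label propagation with few labels is well documented. Its output becomes almost constant, because a random walk forgets its origin before it finds a label [12]. Calder, Slepčev and Thorpe [3] determined the label rate at which this happens on random geometric graphs. Known remedies change the objective, for instance to a power of the Laplacian [19] or to a Poisson equation [2]. Random forests have been used to estimate the harmonic solution [16], but an estimate of that solution shares its degeneracy.

We show that a random spanning tree is itself a partial remedy. By Wilson's algorithm [18], the prediction at a node is decided when a walk from that node hits the subtree connecting the labeled nodes. This is a much larger target than the labeled nodes themselves. As a result, the number of labels is governed by $\operatorname{tr}S^2$ instead of $\operatorname{tr}S$. Our upper bound holds on every weighted graph and for every labeling, and it can require polynomially fewer labels than the cutsize bounds. On vertex-transitive graphs, our lower bounds determine the number of labels both methods need for smooth labelings, up to constant factors.

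The link between spanning trees, intersections of walks and dimension four goes back to Pemantle [13]. Capacity estimates for loop-erased walks in high-dimensional graphs appear in [8, 14]. Our main step is a recursion for the probability that a walk changes class before reaching the branches already built, and it needs no assumption on dimension, degrees or mixing. Its proof runs the exchange argument of Lyons, Peres and Schramm [11] backwards in time. Our lower bound for Shazoo uses an intersection estimate of Peres, Sauerwald, Sousi and Stauffer [15], and a finite version of the resampling argument of Hutchcroft [8].

## 2 Preliminaries and basic notation

Let $G=(V,E,W)$ be a connected undirected graph with $n\ge2$ nodes and positive edge weights. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We call $G$ **transitive** if its weight-preserving automorphisms act transitively on $V$.

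Fix a labeling $y\in\{-1,+1\}^V$. As in [17], a **$\phi$-edge** is an edge whose endpoints have different labels, and $\Phi^W$ is the total weight of the $\phi$-edges of $G$. Let $\rho\le1/2$ be the fraction of nodes in the smaller class. This is the error of the best constant prediction.

The training nodes $x_1,\dots,x_m$, with $m\ge1$, and the test node $x_0$ are independent and uniform in $V$. The **error** $\mathrm{err}_m$ of a predictor is its probability of a mistake on $x_0$, over these nodes and its own randomness. On a training node, every predictor returns the known label.

The **walk** on $G$ runs in continuous time and moves along each edge $(i,j)$ at rate $W_{i,j}$. Its stationary distribution is uniform. For $t>0$, let $\sigma$ be an independent exponential time of mean $t$. The transition matrix of the walk at time $\sigma$ is
$$S=(I+tL)^{-1}.$$
We measure the regularity of $y$ by the **crossing probability** $\varepsilon(t)$: the probability that the walk, started at a uniform node, traverses a $\phi$-edge before time $\sigma$. Counting the expected number of such traversals gives
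$$\varepsilon(t)\le 2t\,\Phi^W/n. \tag{1}$$
We measure the complexity of the graph by the two traces
$$D_p(t)=\operatorname{tr}S^p=\sum_{j=1}^n\frac1{(1+t\lambda_j)^p},\qquad p=1,2,$$
and we write $D_p^*=D_p(1/\lambda_2)$. These satisfy
$$1\le D_2(t)\le D_1(t)\le\sqrt{nD_2(t)},\qquad D_p(\delta t)\le\delta^{-p}D_p(t)\quad(0<\delta\le1). \tag{2}$$
A family of labeled graphs is **smooth** if $\varepsilon(\delta/\lambda_2)\to0$ as $\delta\to0$, uniformly over the family. In words, the classes persist on the time scale at which the walk relaxes.

## 3 A lower bound for label propagation

We begin with the baseline. LabProp computes the function $f$ that agrees with $y$ on the training nodes and satisfies $Lf=0$ elsewhere. It predicts the sign of $f$, with any rule at zero. The next theorem is a spectral form of the phenomenon studied in [3, 12]. The proofs of all theorems are in the appendix, and constants are not optimized.

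**Theorem 1.** *For every labeled weighted graph and every $t>0$,*
$$\mathrm{err}_m(\text{LabProp})\le 2\varepsilon(t)+\frac{2D_1(t)}m.$$
*If $G$ is transitive, then for every labeling*
$$\mathrm{err}_m(\text{LabProp})\ge\rho(1-2\rho)-2\left(\frac m{D_1^*}\right)^{1/3}.$$

Consider a smooth family of transitive graphs with a fixed $\rho\in(0,1/2)$. By Theorem 1 and (2), LabProp needs $\Theta(D_1^*)$ labels to reach any sufficiently small constant error. The lower bound concerns the plain rule just defined, and not the modified rules of [2, 19].

## 4 The Shazoo algorithm on a random spanning tree

We recall the algorithm of [17]. Let $T$ be a tree with positive **prediction weights** $\omega_e$, and call the training nodes **revealed**. An unrevealed node is a **fork** if edge-disjoint paths join it to three revealed nodes. Forks and revealed nodes are **hinge nodes**. A hinge node $v$ is a **connection node** of $x$ if the path from $x$ to $v$ contains no other hinge node. In particular, a hinge node is its own unique connection node.

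For a fork $v$, let $\mathrm{cut}(v,\pm1)$ be the least $\omega$-weighted cutsize of a labeling of $T$ that agrees with the revealed labels and gives $v$ the label $\pm1$. Set $\Delta(v)=\mathrm{cut}(v,-1)-\mathrm{cut}(v,+1)$ for forks, and $\Delta(v)=y_v$ for revealed nodes. The predictor we study works as follows.

1. Draw a **random spanning tree** $T$ of $G$, independently of the sample, with probability proportional to $\prod_{e\in T}W_e$.
2. To predict at $x$, find its nearest connection node $v$ with $\Delta(v)\ne0$. Edge $e$ has length $1/\omega_e$, and ties are broken by a fixed order on $V$.
3. Predict $\operatorname{sgn}\Delta(v)$, or $-1$ if there is no such $v$.

The weights $\omega$ are fixed on $E$ before the tree is drawn, and we put $\kappa=\omega_{\max}/\omega_{\min}$. The choice $\omega=W$ gives the algorithm called Shazoo+RST in [17]. The choice $\omega\equiv1$ uses $W$ only to draw the tree, and has $\kappa=1$ on every graph. On unweighted graphs the two coincide. A **committee** takes the majority vote over an odd number $k$ of independent trees.

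**Remark 1.** Let $H$ be the smallest subtree of $T$ containing the training nodes. All hinge nodes lie in $H$, and edges outside $H$ do not affect $\Delta$. Hence the prediction at $x$ equals the prediction at the first node of $H$ on the path from $x$ to $H$. Now run Wilson's algorithm from the training nodes first and from $x$ next. Given the sample and $H$, this entry node is distributed as the point where a walk from $x$ first hits $H$. So the conditional mean of Shazoo's prediction is harmonic outside $H$, whereas the function computed by LabProp is harmonic outside the training set.

## 5 Error bound analysis

Our main result replaces the first trace in Theorem 1 by the second.

**Theorem 2.** *For every labeled weighted graph and every $t>0$,*
$$\mathrm{err}_m(\text{Shazoo})\le 80\kappa\left(\varepsilon(t)+\frac{256\,D_2(t)}m\right).$$
*If $G$ is transitive, then also*
$$\mathrm{err}_m(\text{Shazoo})\le\frac{80\kappa}{m+1}\sum_{i=1}^{m+1}\varepsilon_i,\qquad \varepsilon_i=\inf\{\varepsilon(t):D_2(t)\le i/512\},$$
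*where an empty infimum is taken to be $1$.*

The cutsize of $T$ does not appear in these bounds. The tree may split into a great many monochromatic pieces, but only those that contain sample nodes cost anything, and the proof shows that these are few. A committee errs only when more than half of its members do, so it satisfies the same bounds up to a factor of two.

Theorem 2 can also be stated through the weighted cutsize of $G$. For $1\le j<n$ we have $D_2(t)\le j+n/(t\lambda_{j+1})^2$. Using (1) and optimizing $t$, we obtain for $\kappa=1$
$$\mathrm{err}_m(\text{Shazoo})=O\left(\frac jm+\left(\frac{(\Phi^W/\lambda_{j+1})^2}{nm}\right)^{1/3}\right).$$
Thus order $j+(\Phi^W/\lambda_{j+1})^2/n$ labels suffice for a small constant error. The same calculation in Theorem 1 gives $j+\Phi^W/\lambda_{j+1}$.

The second trace is also necessary.

**Theorem 3.** *Let $G$ be transitive. For every labeling and every choice of $\omega$, a committee of $k$ Shazoo predictors has error at least*
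$$\rho-15k\left(\frac m{D_2^*}\right)^{1/4}.$$
*The case $k=1$ is a single tree.*

For a smooth family of transitive graphs with fixed $\rho>0$ and bounded $\kappa$, Shazoo therefore needs $\Theta(D_2^*)$ labels. Its error tends to zero when $m/D_2^*\to\infty$. When $m/D_2^*\to0$, it is asymptotically no better than a constant prediction.

**Remark 2.** The factor $\kappa$ cannot be removed when $\omega=W$. Take two stars, each with $N$ unit-weight leaves, and give them opposite labels. Join their centers by an edge of weight $\kappa$. For $t=\sqrt N$ we have $D_2(t)\le6$, and $\varepsilon(t)\to0$ as $N\to\infty$. Suppose that $m<\kappa$, that neither center is revealed, and that each star has at least two revealed leaves. Then both centers are forks with the same value of $\Delta$, so all unrevealed nodes receive the same prediction. Hence $\Omega(\kappa)$ labels are needed with $\omega=W$, while $O(1)$ suffice with $\omega\equiv1$.

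## 6 Examples

We evaluate the bounds on two families of unweighted transitive graphs, with $\kappa=1$. For comparison with the cutsize bounds, recall that an edge of an unweighted graph lies in $T$ with probability equal to its effective resistance. In a regular graph this is at least the reciprocal of the degree.

**Three communities.** Let $V=\mathbb Z_3\times\mathbb Z_N$ and $1\le r\le N/3$. Make each set $\{i\}\times\mathbb Z_N$ a clique, and join $(i,x)$ to $(i+1,x+s)$ for $s=1,\dots,r$. Label one clique $-1$ and the other two $+1$.

The functions that are constant on cliques give the eigenvalues $0,3r,3r$. All other eigenvalues lie in $[N,N+4r]$. Hence
$$D_1^*=\Theta(r),\qquad D_2^*=\Theta(1+r^2/N).$$
The family is smooth because $\varepsilon(t)\le2rt$. The expected number of $\phi$-edges in $T$ is at least $r$.

**Tori.** Let $G=\mathbb Z_N^d$, with $d$ fixed and $N$ a multiple of four. Label a node $-1$ exactly when its first coordinate lies in $[0,N/4)$. Doob's inequality for that coordinate gives $\varepsilon(t)=O(\sqrt t/N)$. The eigenvalues are of order $|v|^2/N^2$, for integer vectors $v\in(-N/2,N/2]^d$. So the family is smooth, and $D_p^*$ is of order $\sum_{j=1}^Nj^{d-1-2p}$. The table gives orders of magnitude.

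| | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| Expected number of $\phi$-edges in $T$ | $N$ | $N^2$ | $N^3$ | $N^{d-1}$ |
| Labels needed by LabProp | $\log N$ | $N$ | $N^2$ | $N^{d-2}$ |
| Labels needed by Shazoo | $1$ | $1$ | $\log N$ | $N^{d-4}$ |

Moreover, $D_2(t)=1+O((N^2/t)^{d/2})$ for $d\le3$, and $D_2(t)=1+O(N^d/t^2)$ for $d\ge5$. The second bound of Theorem 2 then gives error $O(m^{-1/d})$ for $d=2,3$, and error $O((N^{d-4}/m)^{1/4})$ for $d\ge5$.

We draw three conclusions.

**1.** One tree can need polynomially fewer labels than label propagation. For three communities with $r=\lfloor\sqrt N\rfloor$, the numbers are $O(1)$ and $\Theta(\sqrt n)$. By (2), this is the largest possible order of $D_1^*/D_2^*$.

**2.** The cutsize of the tree can greatly overstate the number of labels needed. On tori of dimension at least five it does so by a factor of order $N^3$.

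**3.** The advantage over LabProp appears when labels are scarce, as in the experiments of [17]. We do not claim that it accounts for those particular experiments. Minimum spanning trees, which performed best there among single trees, are not covered by our analysis.

## Appendix

### Proof of Theorem 1

Write $\langle f,g\rangle=\frac1n\sum_xf(x)g(x)$, with norm $\|\cdot\|$, and put $\bar f=\langle f,1\rangle$ and $Q(f)=\langle f,(I+tL)f\rangle$. For $A\subseteq V$, let $\psi_A(x)$ be the probability that the walk from $x$ visits $A$ by time $\sigma$. Let $b(A)=\langle\psi_A,1\rangle$. The set function $b$ is monotone and subadditive.

We have $\psi_A=1$ on $A$ and $(I+tL)\psi_A=0$ off $A$. Hence $Q(\psi_A)=\langle1,(I+tL)\psi_A\rangle=b(A)$, and $Q(\psi_A+g)=Q(\psi_A)+Q(g)$ whenever $g$ vanishes on $A$. This gives the Dirichlet principle
$$b(A)=\min\{Q(f):f=1\text{ on }A\}. \tag{3}$$

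**Lemma 4.** *Let $t=1/\lambda_2$. If $f:V\to[-1,1]$ is harmonic outside $A$, then $\|f-\bar f\|^2\le4b(A)$.*

**Proof.** Stopping the walk at time $\sigma$ or on reaching $A$, whichever comes first, shows that $|f-Sf|\le2\psi_A$. Hence $\langle f,(I-S)f\rangle\le2b(A)$. On functions of mean zero, every eigenvalue of $I-S$ is at least $1/2$. ∎

**Proof of Theorem 1.** Let $A$ be the training set. The harmonic extension $f(x)$ is the expected label at the point where the walk from $x$ hits $A$. If LabProp errs at $x$, that label differs from $y_x$ with probability at least $1/2$. Such a walk either crosses a $\phi$-edge before $\sigma$ or has not reached $A$ by then. Therefore
$$\mathrm{err}_m\le2\varepsilon(t)+2\bigl(1-\mathbb E\,b(A)\bigr).$$
Let $g=\frac nm\sum_{i=1}^m\mathbf 1_{x_i}$. By Cauchy–Schwarz, $1=\langle g,\psi_A\rangle^2\le b(A)\langle g,Sg\rangle$. Also $\mathbb E\langle g,Sg\rangle=1+(D_1(t)-1)/m$. Jensen's inequality gives $\mathbb E\,b(A)\ge1-D_1(t)/m$, which proves the upper bound.

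Now let $G$ be transitive and $t=1/\lambda_2$. Since $\psi_{\{z\}}=S(\cdot,z)/S(z,z)$, every singleton has $b(\{z\})=1/D_1^*$. Lemma 4 yields $\|f-\bar f\|^2\le4m/D_1^*$.

Assume the larger class is $+1$. By transitivity, the first training node hit by a walk from a uniform start is itself uniform. Thus $\mathbb E\bar f=1-2\rho$, and $\mathbb P(\bar f>\eta)\ge1-2\rho-\eta$ for every $\eta>0$. When $\bar f>\eta$, Chebyshev's inequality shows that $f\le0$ on at most a fraction $4m/(\eta^2D_1^*)$ of the nodes. All other minority nodes are mispredicted. Hence
$$\mathrm{err}_m\ge\rho(1-2\rho-\eta)-\frac{4m}{\eta^2D_1^*}.$$
Take $\eta=2(m/D_1^*)^{1/3}$ and use $\rho\le1/2$. ∎

### Proof of Theorem 2

A **cluster** is a maximal subtree of $T$ on which $y$ is constant. Let $K(U)$ be the number of clusters that meet a set $U$. We first bound the leave-one-out mistakes on $U$ in terms of $K(U)$. We then bound the mean of $K(U)$ by adding the sample nodes one at a time and showing that each makes a new cluster less likely.

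We use three known facts.

- **Wilson's algorithm** [18]. Start from a root. From each other node in turn, in any order, run the walk until it hits the tree built so far. Erase its loops chronologically and add the remaining path, called a **branch**. The result is a random spanning tree.
- **Negative correlation** ([6]; [10, Theorem 4.6]). If $F$ is an increasing function of the edges of a random spanning tree and ignores the edge $e$, then $\mathbb E[F\mid e\in T]\le\mathbb E[F\mid e\notin T]$ whenever both are defined.
- **Backward erasure** (see [9, Section 7.2]). For a finite Markov chain run until absorption, erasing loops along the reversed trajectory gives a path with the same law as erasing them chronologically. In both cases the probability of a simple path is the product of its transition probabilities times the determinant of the Green matrix on its nonabsorbing states.

**Lemma 5.** *Fix $T$ and $U\subseteq V$ with $|U|\ge2$. At most $20\kappa K(U)$ nodes $u\in U$ are mispredicted by Shazoo trained on $U\setminus\{u\}$.*

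**Proof.** Write $K=K(U)$. For $M\subseteq V$, let $c(M)$ be the $\omega$-weight of the tree edges leaving $M$. Call $M$ *feasible* for $U'\subseteq U$ if $M\cap U'$ is the set of negative nodes of $U'$. Let $\Gamma$ be the minimum of $c$ over the sets feasible for $U$. Any $K$ disjoint subtrees can be separated by deleting $K-1$ edges, so $\Gamma\le(K-1)\omega_{\max}$.

Let $B$ be the set of mispredicted positive nodes. Each $u\in B$ has a connection node $u^*$, relative to $U\setminus\{u\}$, with $\Delta(u^*)\le0$. So among the sets feasible for $U\setminus\{u\}$ there is a minimizer $M_u$ of $c$ that contains $u^*$.

We claim that each edge lies on at most four of the paths from $u$ to $u^*$. Otherwise three of them, starting at $u_1,u_2,u_3$, cross an edge in the same direction, say from $p$ to $q$. The side of $q$ contains a hinge node, and therefore a node $z\in U$. Root $T$ at $z$, and let $v$ be the lowest common ancestor of $u_1,u_2,u_3$. After renumbering, $v$ is also the lowest common ancestor of $u_2,u_3$. Either $v\in\{u_2,u_3\}$, or edge-disjoint paths join $v$ to $u_2,u_3,z$. In both cases $v$ is a hinge node relative to $U\setminus\{u_1\}$. But $v$ lies on the path from $u_1$ to $p$, which contradicts the choice of $u_1^*$ and proves the claim.

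Choose $\lfloor|B|/2\rfloor$ disjoint pairs $(u_j,v_j)$ in $B$ with the least total path length. Their paths are edge-disjoint, since two paths sharing an edge could be shortened by pairing their endpoints differently. Let $M=\bigcup_jM_{u_j}$.

We show that $c(M)\le\Gamma$. First, $c(M_{u_1})\le\Gamma$. For $j>1$, let $M'=\bigcup_{i<j}M_{u_i}$. The set $M'\cap M_{u_j}$ is feasible for $U\setminus\{u_j\}$, so submodularity gives
$$c(M'\cup M_{u_j})\le c(M')+c(M_{u_j})-c(M'\cap M_{u_j})\le c(M').$$

Now $u_j^*\in M$ and $v_j\notin M$. The route from $u_j^*$ through $u_j$ to $v_j$ therefore contains an edge leaving $M$. Each edge lies on at most five such routes, so
$$\lfloor|B|/2\rfloor\le5\Gamma/\omega_{\min}\le5\kappa(K-1).$$
Thus $|B|\le10\kappa K$. The same argument applies to the negative nodes. ∎

In the next two lemmas we assume that both classes are nonempty. Given $A\subseteq V$, stop the walk when it is in $A$ or traverses a $\phi$-edge. In the second case we say that it **escapes**, and we send it to an extra absorbing state. Let $a(A)$ be the probability of escape from a uniform start.

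Define random sets $A_0=\emptyset\subseteq A_1\subseteq\cdots$ as follows. Given $A_i$, run the stopped walk from $x_i$, erase its loops, and add the remaining nodes of $V$ to obtain $A_{i+1}$. Put $a_i=\mathbb E\,a(A_i)$.

**Lemma 6.** $\ \mathbb E\,K(\{x_0,\dots,x_m\})\le\sum_{i=0}^ma_i$.

**Proof.** Fix the sample. The number of positive clusters meeting it is a decreasing function of the tree edges inside the positive class. Add an auxiliary edge between two negative nodes. Conditioning on its absence gives the random spanning tree of $G$. Conditioning on its presence gives the random spanning tree of the graph in which those two nodes are identified. By negative correlation, this identification cannot reduce the expected number of positive clusters meeting the sample.

Repeat until the negative class is a single node, and run Wilson's algorithm with this node as root, starting from the positive sample nodes. A sample node opens a new positive cluster exactly when its walk reaches the root before the earlier branches, that is, when it escapes. Treat the negative class in the same way. The two constructions use disjoint sets of nodes and together produce the sets $A_i$. Averaging over the sample proves the claim. ∎

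Let $\nu(t,\theta)$ be the fraction of nodes $z$ with $nS^2(z,z)>\theta$. The next lemma is the main step.

**Lemma 7.** *Fix $A\subseteq V$. Let $\gamma$ be the set of nodes of $V\setminus A$ on the loop erasure of a stopped walk from a uniform start. For all $t,\theta>0$,*
$$a(A)-\mathbb E\,a(A\cup\gamma)\ge\frac{a(A)-2\varepsilon(t)-\nu(t,\theta)}{256\,\theta}.$$

**Proof.** Let $X,Y$ be independent stopped walks from uniform starts, each with its own exponential time of mean $t$. These times do not stop the walks. We may obtain $\gamma$ from $X$ by backward erasure. The left side is then the probability of the event
$$\mathcal E=\{Y\text{ escapes and visits }\gamma\}.$$

*Choosing the nodes to count.* Let $\zeta$ be the time at which the walk stops, and let $h(z)$ be the probability of escape from $z$. Put
$$R(x,z)=\mathbb P_x(X_\sigma=z,\ \sigma<\zeta),\qquad g(z)=\sum_xR(z,x)\le1.$$
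The matrix $R$ is symmetric, and $R\le S$ entrywise. An escape before $\sigma$ has probability at most $\varepsilon(t)$. By symmetry of $R$ and the Markov property, an escape after $\sigma$ has probability $\langle g,h\rangle$. Since $a(A)=\langle1,h\rangle$, we get $\langle1-g,h\rangle\le\varepsilon(t)$. Set
$$Z=\{z:g(z)\ge1/2,\ nS^2(z,z)\le\theta\},\qquad h_Z=\frac1n\sum_{z\in Z}h(z).$$
Then $h_Z\ge a(A)-2\varepsilon(t)-\nu(t,\theta)$. It suffices to prove $\mathbb P(\mathcal E)\ge h_Z/(256\theta)$, and we may assume $h_Z>0$.

*Two moments.* Let $\ell_z$ be the time $X$ spends at $z$ before $\min(\sigma,\zeta)$, divided by $t$. Define $\ell'_z$ in the same way for $Y$, but set it to zero if $Y$ does not escape. The Markov property gives
$$\mathbb E\ell_z=\frac{g(z)}n,\qquad \mathbb E\ell_z\ell_v=\frac{R(z,v)\,(g(z)+g(v))}n,$$
$$\mathbb E\ell'_z=\frac{g(z)h(z)}n,\qquad \mathbb E\ell'_z\ell'_v=\frac{R(z,v)\,(g(z)h(v)+g(v)h(z))}n.$$
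Let $J=\sum_{z\in Z}\ell_z\ell'_z$. Using $\sum_vS(z,v)^2=S^2(z,z)$, we obtain
$$\mathbb EJ\ge\frac{h_Z}{4n},\qquad \mathbb EJ^2\le\frac2{n^2}\sum_{z,v\in Z}S(z,v)^2\bigl(h(z)+h(v)\bigr)\le\frac{4\theta h_Z}{n^2}. \tag{4}$$

*Exchanging the pasts.* Fix $z\in Z$. For a node sequence $\alpha$ ending at $z$, put
$$\mu_z(\alpha)=\frac1t\int_0^\infty\mathbb P\bigl(s<\min(\sigma,\zeta),\ X\text{ has traced }\alpha\text{ up to time }s\bigr)\,ds.$$
The total mass of $\mu_z$ is $g(z)/n$. Let $\beta$ be the trajectory of a stopped walk from $z$, and let $\gamma(\alpha\beta)$ be the set produced by backward erasure of the concatenation. Splitting both walks at their visits to $z$ gives
$$\mathbb E[J\mathbf 1_{\mathcal E}]\ge\sum_{z\in Z}h(z)\sum_{\alpha,\alpha'}\mu_z(\alpha)\mu_z(\alpha')\,\mathbb P_z\bigl(\alpha'\text{ meets }\gamma(\alpha\beta)\bigr). \tag{5}$$

Fix $\beta$, and let $\eta_0,\dots,\eta_q=z$ be the loop erasure of its reversal. Here $\eta_0$ is the absorbing state at which $\beta$ ends. Let $j(\alpha)\ge1$ be the least index $j$ such that $\alpha$ contains $\eta_j$. When the erasure continues along the reversal of $\alpha$, the nodes $\eta_0,\dots,\eta_{j(\alpha)}$ are never removed. So if $j(\alpha')\le j(\alpha)$, then $\alpha'$ meets $\gamma(\alpha\beta)$.

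For every $\beta$, the event in (5) therefore holds for at least one of the ordered pairs $(\alpha,\alpha')$ and $(\alpha',\alpha)$. These pairs have equal weight, so
$$\mathbb E[J\mathbf 1_{\mathcal E}]\ge\frac12\sum_{z\in Z}h(z)\frac{g(z)^2}{n^2}=\frac{\mathbb EJ}2.$$
By Cauchy–Schwarz and (4),
$$\mathbb P(\mathcal E)\ge\frac{(\mathbb EJ)^2}{4\,\mathbb EJ^2}\ge\frac{h_Z}{256\,\theta}.\qquad∎$$

**Proof of Theorem 2.** Let $U=\{x_0,\dots,x_m\}$. A node drawn twice is never mispredicted when one copy is left out. By exchangeability and Lemma 5,
$$\mathrm{err}_m\le\frac{20\kappa\,\mathbb EK(U)}{m+1}. \tag{6}$$
Choose any $t_1,\dots,t_{m+1}>0$. Apply Lemma 7 to $A_{i-1}$ with $t=t_i$ and $\theta=i/512$, and take expectations:
$$2a_{i-1}\le i\,(a_{i-1}-a_i)+4\varepsilon(t_i)+2\nu(t_i,i/512).$$
Sum over $i=1,\dots,m+1$, and note that
$$\sum_{i=1}^{m+1}i\,(a_{i-1}-a_i)=\sum_{i=0}^ma_i-(m+1)a_{m+1}\le\sum_{i=0}^ma_i.$$
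With Lemma 6, this gives
$$\mathbb EK(U)\le\sum_{i=1}^{m+1}\bigl(4\varepsilon(t_i)+2\nu(t_i,i/512)\bigr). \tag{7}$$
Inequality (7) also holds for constant labelings: then $K(U)=1$, while $nS^2(z,z)\ge1$ makes the first summand at least $2$.

The average of $nS^2(z,z)$ over $z$ is $D_2(t)$. Hence $\sum_{i\ge1}\nu(t,i/512)\le512D_2(t)$. Taking all $t_i=t$ in (7) and using (6) proves the first bound.

If $G$ is transitive, then $nS^2(z,z)=D_2(t)$ for all $z$, so $\nu(t,i/512)=0$ whenever $D_2(t)\le i/512$. If no such $t$ exists, a sufficiently small $t_i$ makes the $i$-th summand at most $4$. Optimizing each $t_i$ proves the second bound. ∎

### Proof of Theorem 3

Throughout, $G$ is transitive and $t=1/\lambda_2$. The matrices $S^2$ and $e^{-sL}$ are then positive semidefinite with constant diagonal, so no entry exceeds a diagonal entry. In view of Remark 1 and Lemma 4, our task is to bound $b(H)$. We cover $H$ by the range of one walk together with $m$ paths that this walk has missed.

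The first lemma adapts [15, Proposition 3.4], and its proof, to exponential times.

**Lemma 8.** *Run independent walks $X,Y$ from uniform starts for independent exponential times of mean $t$. Their ranges meet with probability at most $16/D_2^*$.*

**Proof.** Call this probability $p$. Let $\ell,\ell'$ be the occupation times of $X,Y$, divided by $t$. Put $\Psi(z)=\sum_xS(z,x)\ell_x$ and $q=D_2^*/n$. If $X$ starts at $z$, then $\mathbb E_z\Psi(z)=S^2(z,z)=q$ and
$$\mathbb E_z\Psi(z)^2=2\sum_xS(z,x)^2S^2(x,z)\le2q^2.$$
The Paley–Zygmund inequality gives $\mathbb P_z(\Psi(z)\ge q/2)\ge1/8$.

Condition on $Y$, and restart $X$ when it first enters the range of $Y$. This shows that $Y$ visits the set $\{\Psi\ge q/2\}$ with probability at least $p/8$. Now condition on $X$, and restart $Y$ when it first enters that set. This gives
$$\frac1n=\mathbb E\sum_x\ell_x\ell'_x\ge\frac p8\cdot\frac q2.\qquad∎$$

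**Lemma 9.** *If $s\ge2t\sqrt{D_2^*}$, a walk from any node avoids a given set $B$ during $[0,2s]$ with probability at most $2\exp(-s\,b(B)/(3t))$.*

**Proof.** We may assume that $B$ is neither empty nor $V$. We have $e^{-x}\le x^{-2}$ for $x>0$, and $t\lambda_j\ge1$ for $j\ge2$. Hence
$$n\,\mathbb P_x(X_s=z)\le\sum_je^{-s\lambda_j}\le1+4(t/s)^2D_2^*\le2.$$
So the probability of avoiding $B$ during $[s,2s]$ is at most $2e^{-s\lambda}$, where $\lambda$ is the least eigenvalue of the principal submatrix of $L$ on $V\setminus B$.

Let $f$ vanish on $B$, with $\|f\|=1$ and $\langle f,Lf\rangle=\lambda$, and put $g=\bar f-f$. The spectral gap gives $\|g\|^2\le t\lambda$. Since $g=\bar f$ on $B$, (3) gives $\bar f^{\,2}b(B)\le Q(g)\le2t\lambda$. Therefore $b(B)=b(B)(\bar f^{\,2}+\|g\|^2)\le3t\lambda$. ∎

**Lemma 10.** *The subtree $H$ spanned by the training nodes satisfies $\mathbb E\,b(H)\le225\sqrt{m/D_2^*}$.*

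**Proof.** Take a random spanning tree with an independent uniform root, and direct its edges towards the root. Let the root move as the walk. When it jumps from $v$ to $v'$, add the edge from $v$ to $v'$ and delete the edge leaving $v'$. By the Markov chain tree theorem [1], this process preserves the law of the rooted tree. We may therefore take $T$ to be the tree at time $2s$, where $s=2t\sqrt{mD_2^*}$.

Let $\mathcal R$ be the set of nodes visited by the root. Nodes outside $\mathcal R$ keep their outgoing edges, and edges out of nodes in $\mathcal R$ end in $\mathcal R$. Let $P_i$ be the part of the path from $x_i$ to the root in the initial tree that precedes its first node in $\mathcal R$. Then
$$H\subseteq\mathcal R\cup P_1\cup\dots\cup P_m.$$

Cover $[0,2s]$ by intervals of length $t$. An exponential time of mean $t$ exceeds $t$ with probability $1/e$. Stationarity and Lemma 8 therefore give
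$$\mathbb E\,b(\mathcal R)\le\lceil2s/t\rceil\,\frac{16e}{D_2^*}\le80e\sqrt{m/D_2^*}.$$

Next condition on the initial rooted tree and on $x_i$. Let $B_j$ consist of the first $j$ nodes on the path from $x_i$ to the root, and put $b_j=b(B_j)$, with $b_0=0$. We have $B_j\subseteq P_i$ exactly when $\mathcal R$ avoids $B_j$. By Lemma 9,
$$\mathbb E\,b(P_i)\le\sum_{j\ge1}2(b_j-b_{j-1})e^{-sb_j/(3t)}\le2\int_0^\infty e^{-sx/(3t)}dx=\frac{6t}s.$$
By subadditivity, $\mathbb E\,b(H)\le(80e+3)\sqrt{m/D_2^*}$, and $80e+3<225$. ∎

**Proof of Theorem 3.** Condition on the training nodes and on the subtrees $H_1,\dots,H_k$ that they span in the $k$ trees. At each node $x$ the votes are independent, with means $F_1(x),\dots,F_k(x)$. By Remark 1 and Lemma 4, $\|F_j-\bar F_j\|\le2\sqrt{b(H_j)}$.

The mean $F(x)$ of the majority vote is a fixed multilinear function of these means. That function maps $[-1,1]^k$ into $[-1,1]$, so it is 1-Lipschitz in each argument. Hence there is a constant $c\in[-1,1]$ with $\|F-c\|\le2\sum_j\sqrt{b(H_j)}$. The conditional error is
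$$\frac{1-\langle y,F\rangle}2\ge\frac{1-|\bar y|-\|F-c\|}2\ge\rho-\sum_{j=1}^k\sqrt{b(H_j)}.$$
Take expectations, and apply Jensen's inequality and Lemma 10. ∎
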